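# SHARP ORDER OF ACCUMULATION OF JUNCTION POINTS IN BOX-CONSTRAINED OPTIMAL CONTROL OF THE HEAT EQUATION WITH TIME-ANALYTIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the junction points between active and inactive arcs are studied for a tracking problem with the heat equation, a Tikhonov term, and $D$ time-dependent controls with constant bounds. If the source and the desired state are analytic in time, the $D$th derived set of the junction points in the open time interval is shown to be empty. Thus, a single control cannot chatter at an interior time, and $D$ controls admit at most $(D-1)$-fold accumulation. For every $D\ge2$, an example with time-independent data attains this bound and violates the active set condition used in the error analysis of postprocessing methods. For $D=1$, nonzero bounds, and a system starting at rest, the condition is proved for every desired state which is analytic up to the initial time.

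**Key words.** optimal control, heat equation, control constraints, junction points, Fuller phenomenon, unique continuation

**AMS subject classifications.** 49K20, 49N60, 49N10, 35B60, 49M25

## 1. Introduction

In this paper, we investigate how often an optimal control of the heat equation can reach and leave its bounds. We work with the problem

$$\text{Minimize } J(q,u)=\frac12\int_0^T\!\!\int_\Omega (u-\hat u)^2\,dx\,dt+\frac\alpha2\int_0^T\sum_{i=1}^D q_i(t)^2\,dt, \tag{1.1a}$$

where $\alpha>0$, the state $u$ solves

$$\partial_tu-\Delta u=f+\sum_{i=1}^Dq_i(t)g_i(x)\ \text{ in }(0,T)\times\Omega,\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0, \tag{1.1b}$$

and the control satisfies

$$q_i^a\le q_i(t)\le q_i^b,\qquad i=1,\dots,D. \tag{1.1c}$$

A *junction point* is a boundary point of the active set of one of the components of the optimal control.

Meidner and Vexler [10] obtained second order convergence for a postprocessed Petrov–Galerkin Crank–Nicolson discretization of (1.1). Their proof uses a condition on the unknown active set, of a type going back to Meyer and Rösch [11], and they observe that it holds if there are only finitely many junction points. Von Daniels, Hinze, and Vierling [4] avoid the condition by changing the scheme. We ask whether problem (1.1) itself enforces such a structure. For merely smooth data this cannot be expected, since one may prescribe the adjoint state and compute the data from it. The question is therefore posed for $f$ and $\hat u$ which are constant, or more generally analytic, in time.

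Switching points of parabolic controls have mostly been studied for terminal observation. There the adjoint equation is homogeneous, its solution is analytic for $t<T$, and switching points can accumulate only at $T$; see Tröltzsch and Wachsmuth [13] and the references therein. Christof [3] showed that accumulation at $T$ does occur for a bang-bang boundary control. In (1.1), however, the state drives the adjoint equation. The adjoint state then inherits the singularities of the control, and the identity theorem is not available.

For ordinary differential equations and constant data, the optimality system of (1.1) is continuous and piecewise affine. Such systems have no accumulating switchings, whatever the number of controls; see Thuan and Camlibel [12]. Iterated accumulation is studied in problems without a Tikhonov term. For generic single-input time-optimal problems with $n$ states, Boarotto and Sigalotti [1] bound its order by $(n-1)^2$. We are not aware of an earlier bound on the accumulation of junction points for (1.1), or of an example of interior accumulation with analytic data.

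Our main contribution is to show that the maximal order of accumulation is determined by the number of controls. Let $\Sigma\subset(0,T)$ be the set of junction points and $\Sigma^{(r)}$ its $r$th derived set in $(0,T)$. For $u_0,g_i\in L^2(\Omega)$ and time-analytic $f,\hat u$, we prove

$$\Sigma^{(D)}=\emptyset; \tag{1.2}$$

see Theorem 4.1. For every $D\ge2$ we construct time-independent data on the unit square, with all the regularity required in [10], such that

$$\Sigma^{(D-1)}\ne\emptyset; \tag{1.3}$$

see Theorem 5.1. Hence a strictly convex, autonomous problem with two controls can already chatter at an interior time, although by [12] none of its spatial semidiscretizations does. The active set condition fails in these examples. For $D=1$ we verify it under additional hypotheses at the two end points; see Theorem 4.3.

The proof of (1.2) extends the switching function to complex times. The extension is not holomorphic, but its $\bar\partial$-derivative is controlled by its own values on the real axis. The analysis of this inequality follows classical ideas of Carleman [2] and of Hartman and Wintner [8]. For almost holomorphic extensions in general see [5], and for other complex-variable arguments in nonlocal unique continuation see [6].

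The paper is organized as follows. Section 2 fixes the setting. Section 3 treats two auxiliary equations, which are used in section 4 to prove (1.2) and the result for one control. Section 5 contains the example (1.3).

## 2. Continuous problem

Let $\Omega$ be a bounded domain, $H:=L^2(\Omega)$ with inner product $(\cdot,\cdot)$, $V:=H_0^1(\Omega)$, and $I:=(0,T)$. The Dirichlet realization $A$ of $-\Delta$ is self-adjoint and positive definite in $H$, has compact resolvent, and satisfies $D(A^{1/2})=V$. We write $Gp:=\sum_ip_ig_i$ for $p\in\mathbb R^D$. The bounds $q_i^a<q_i^b$ are real constants, and $|\cdot|$ denotes Euclidean norms and the induced matrix norms.

**Assumption 1.** *We have $u_0,g_1,\dots,g_D\in H$, and $f,\hat u\in L^2(I,H)$ are real analytic on the open interval $I$ with values in $H$.*

Let $P$ be the componentwise projection onto the box (1.1c). The following is standard; see [9] and [10, section 2].

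**Proposition 2.1.** *Problem (1.1) has a unique solution $(\bar q,\bar u)$. It is characterized by the system*

$$\begin{aligned}\bar u'+A\bar u&=f+G\bar q,&\bar u(0)&=u_0,\\ -\bar z'+A\bar z&=\bar u-\hat u,&\bar z(T)&=0,\\ \bar q&=P(w),& w&:=-\alpha^{-1}G^*\bar z,\end{aligned} \tag{2.1}$$

*with weak solutions $\bar u,\bar z\in C(\bar I,H)$.*

In particular, the switching function $w$ and the control $\bar q$ are continuous. With boundaries taken relative to $I$, we define

$$\mathcal A_i:=\{t\in I\mid \bar q_i(t)\in\{q_i^a,q_i^b\}\},\qquad \Sigma_i:=\partial\mathcal A_i,\qquad \Sigma:=\bigcup_{i=1}^D\Sigma_i,\qquad S(t):=\{i\mid t\in\Sigma_i\}.$$

We set $\Sigma^{(0)}:=\Sigma$ and let $\Sigma^{(r+1)}$ be the set of accumulation points of $\Sigma^{(r)}$ in $I$.

If $i\in S(t_0)$, then $w_i(t_0)=\bar q_i(t_0)$ is one of the bounds. If $i\notin S(t_0)$, then near $t_0$ either $\bar q_i=w_i$ or $\bar q_i$ is constant. We call $t_0\in\Sigma_i$ *transversal* if $w_i'(t_0)\ne0$.

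Consider a partition of $(0,T]$ into half-open intervals of maximal length $k$. Let $\mathcal I_k$ consist of those intervals on which some $\bar q_i$ is neither identically equal to a bound nor everywhere strictly between the bounds. The active set condition [10, Assumption 2] is

$$\sum_{I'\in\mathcal I_k}|I'|\le Ck \tag{2.2}$$

with $C$ independent of $k$. Every interval in $\mathcal I_k$, except possibly the one containing $T$, meets $\Sigma$. So (2.2) holds if $\Sigma$ is finite.

## 3. Analysis of auxiliary equations

### 3.1. An integral equation

For $\zeta=t+\mathrm iy$ we write $\bar\partial=\frac12(\partial_t+\mathrm i\partial_y)$, and $\mathbb D$ denotes the disc $|\zeta|<R$.

**Lemma 3.1.** *Let $8\gamma R^2\le1$, and let $W\in C^1(\overline{\mathbb D},\mathbb C^d)$ satisfy*

$$|\bar\partial W(t+\mathrm iy)|\le\gamma\,|y|\,|W(t)|. \tag{3.1}$$

*Then either $W\equiv0$, or $W(\zeta)=b\zeta^N+\mathcal O(|\zeta|^{N+1})$ for some integer $N\ge0$ and some $b\ne0$.*

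*Proof.* Let $N\ge0$ be such that $\Phi:=W/\zeta^N$ is bounded. Since $|t|\le|\zeta|$, (3.1) gives

$$|\bar\partial\Phi(\zeta)|\le\gamma|\zeta|\sup|\Phi|\qquad\text{for }\zeta\ne0. \tag{3.2}$$

The Cauchy transform

$$\mathcal C(\zeta):=\frac1\pi\int_{\mathbb D}\frac{\bar\partial\Phi(\xi)}{\zeta-\xi}\,d\xi,$$

taken with respect to area, is continuous. From $\int_{\mathbb D}|\zeta-\xi|^{-1}d\xi\le2\pi R$ we get

$$|\mathcal C|\le2\gamma R^2\sup|\Phi|\le\tfrac14\sup|\Phi|.$$

The function $\Phi-\mathcal C$ is bounded and holomorphic in $\mathbb D\setminus\{0\}$, hence holomorphic in $\mathbb D$. By the maximum principle, $\sup|\Phi|\le\max_{\partial\mathbb D}|\Phi|+2\sup|\mathcal C|$, and therefore

$$|W(\zeta)|\le2(|\zeta|/R)^N\max_{\partial\mathbb D}|W|.$$

If every $N$ is admissible, this shows $W\equiv0$. Otherwise, we take the largest admissible $N$. By (3.2),

$$|\mathcal C(\zeta)-\mathcal C(0)|\le\frac{|\zeta|}\pi\int_{\mathbb D}\frac{|\bar\partial\Phi(\xi)|}{|\xi|\,|\zeta-\xi|}\,d\xi\le C|\zeta|.$$

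Thus $\Phi(\zeta)=b+\mathcal O(|\zeta|)$, and $b\neq0$ because $N$ is maximal. ∎

**Lemma 3.2.** *Let $K$ be a $\mathbb C^{d\times d}$-valued $C^1$ function on $\{\operatorname{Re}\zeta\ge0\}$ which is holomorphic in the interior and satisfies $|K'|\le\gamma$. Let $t_1<t_0<t_2$ and $p\in C([t_1,t_2],\mathbb R^d)$, and let $a$ be analytic near $t_0$. Suppose that, near $t_0$,*

$$v(t)=a(t)+\int_{t_1}^{t_2}K(|t-s|)p(s)\,ds\qquad\text{and}\qquad|p(t)|\le|v(t)|.$$

*Then either $v$ vanishes near $t_0$, or $v(t)=b(t-t_0)^N+\mathcal O(|t-t_0|^{N+1})$ for some integer $N\ge0$ and some $b\ne0$.*

*Proof.* We may take $t_0=0$. For $\zeta=t+\mathrm iy$ near zero, we define

$$W(\zeta):=a(\zeta)+\int_{t_1}^tK(\zeta-s)p(s)\,ds+\int_t^{t_2}K(s-\zeta)p(s)\,ds.$$

The arguments of $K$ have nonnegative real part, so $W$ is a $C^1$ extension of $v$. Only the limits of integration contribute to $\bar\partial W$, which gives

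$$\bar\partial W(t+\mathrm iy)=\tfrac12\big(K(\mathrm iy)-K(-\mathrm iy)\big)p(t).$$

Hence (3.1) holds, and Lemma 3.1 applies on a small disc. ∎

### 3.2. A local equation for the adjoint state

Eliminating the state from (2.1) gives an equation of second order in time; cf. [7]. We absorb the locally inactive controls into its operator.

Fix $t_0\in I$ and put $S:=S(t_0)$ and $F:=\{i\mid t_0\notin\mathcal A_i\}$. Choose $t_1<t_0<t_2$ in $I$ such that, on $[t_1,t_2]$, we have $\bar q_i=w_i$ for $i\in F$, while $\bar q_i$ is constant for $i\notin S\cup F$. We define

$$B:=\Big(A^2+\alpha^{-1}\sum_{i\in F}(g_i,\cdot)g_i\Big)^{1/2},\qquad p:=\big(\bar q_i-\bar q_i(t_0)\big)_{i\in S},\qquad G_Sp:=\sum_{i\in S}p_ig_i.$$

The operator $B$ is self-adjoint and positive definite with compact resolvent. Moreover, $D(B)=D(A)$ and $\|A\varphi\|\le\|B\varphi\|$, so $AB^{-1}$ is bounded.

**Lemma 3.3.** *Under Assumption 1, the function*

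$$t\mapsto\bar z(t)-\frac12\int_{t_1}^{t_2}B^{-1}e^{-|t-s|B}G_Sp(s)\,ds$$

*is analytic on $(t_1,t_2)$ with values in $H$.*

*Proof.* Let $B\varphi=\mu\varphi$. Then $\varphi\in D(A^2)$, and testing (2.1) with $\varphi$ and $A\varphi$ yields

$$-(\bar z,\varphi)''+(\bar z,A^2\varphi)=(f+G\bar q-\hat u',\varphi)-(\hat u,A\varphi).$$

We insert $\bar q_i=-\alpha^{-1}(g_i,\bar z)$ for $i\in F$ and obtain on $(t_1,t_2)$

$$-(\bar z,\varphi)''+\mu^2(\bar z,\varphi)=\mu\,(B^{-1}G_Sp+\rho,\varphi),$$

where

$$\rho:=B^{-1}\Big(f-\hat u'+\sum_{i\notin F}\bar q_i(t_0)g_i\Big)-(AB^{-1})^*\hat u$$

is analytic on $I$. Consequently,

$$y(t):=\bar z(t)-\frac12\int_{t_1}^{t_2}e^{-|t-s|B}\big(B^{-1}G_Sp(s)+\rho(s)\big)\,ds$$

belongs to $C([t_1,t_2],H)$ and satisfies $(y,\varphi)''=\mu^2(y,\varphi)$ for every eigenpair. Since $\|e^{-(t_2-t_1)B}\|<1$, matching the boundary values gives

$$y(t)=e^{-(t-t_1)B}y_1+e^{-(t_2-t)B}y_2\qquad\text{with }y_1,y_2\in H.$$

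This function is analytic on $(t_1,t_2)$. Finally,

$$\int_{t_1}^te^{-(t-s)B}\rho(s)\,ds=(t-t_1)\int_0^1e^{-(1-x)(t-t_1)B}\rho\big(t_1+x(t-t_1)\big)\,dx \tag{3.3}$$

is holomorphic for complex $t$ near $(t_1,t_2)$, and the integral over $(t,t_2)$ is treated in the same way. ∎

## 4. Structure analysis for the optimal control problem

We can now state the first main result.

**Theorem 4.1.** *Let Assumption 1 hold. Every point of $\Sigma^{(r)}$ is a junction point of at least $r+1$ components of $\bar q$. In particular, $\Sigma^{(D)}=\emptyset$ and $\Sigma$ is at most countable. The control $\bar q$ is analytic on $I\setminus\Sigma$.*

The proof is given in subsection 4.1. The end points of $I$ are considered for $D=1$ in subsection 4.2.

### 4.1. Junction points in the interior

**Lemma 4.2.** *Under Assumption 1, let $t_0\in\Sigma$ and $S=S(t_0)$. There are an integer $N\ge1$ and $b\in\mathbb R^S\setminus\{0\}$ such that*

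$$w_i(t)-w_i(t_0)=b_i(t-t_0)^N+\mathcal O(|t-t_0|^{N+1})\qquad\text{for }i\in S. \tag{4.1}$$

*Moreover, $S(t)\subsetneq S(t_0)$ for all $t\ne t_0$ sufficiently close to $t_0$.*

*Proof.* Put $v:=(w_i-w_i(t_0))_{i\in S}$. The Lipschitz continuity of $P$ gives $|p|\le|v|$. By Lemma 3.3, $v$ has the form required in Lemma 3.2 with

$$K(\zeta)=-\frac1{2\alpha}G_S^*B^{-1}e^{-\zeta B}G_S.$$

Indeed, since $B$ is self-adjoint and positive, $e^{-\zeta B}$ is a strongly continuous family of contractions on the closed right half-plane and is holomorphic in its interior. Thus $K'$ is continuous and $|K'|\le\|G\|^2/(2\alpha)$.

If $v$ vanished near $t_0$, then $t_0$ would be an interior point of $\mathcal A_i$ for $i\in S$, which is impossible. Hence (4.1) holds, and $N\ge1$ because $v(t_0)=0$.

Choose $i$ with $b_i\ne0$. In a punctured neighborhood of $t_0$, the function $w_i$ equals neither bound, so $i\notin S(t)$ there. The sets $\Sigma_j$ are closed in $I$, and hence also $S(t)\subset S(t_0)$ near $t_0$. ∎

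*Proof of Theorem 4.1.* The first assertion is trivial for $r=0$. If it holds for $r$, then every $t_0\in\Sigma^{(r+1)}$ is a limit of points $t\ne t_0$ with $\#S(t)\ge r+1$, and Lemma 4.2 gives $\#S(t_0)\ge r+2$.

It follows that $\Sigma^{(D)}=\emptyset$. Therefore $\Sigma$ is the union of the discrete sets $\Sigma^{(r)}\setminus\Sigma^{(r+1)}$ with $r<D$, and is at most countable. For $t_0\notin\Sigma$, Lemma 3.3 with $S=\emptyset$ shows that $\bar z$, and hence $\bar q$, is analytic near $t_0$. ∎

### 4.2. The end points for a single control

For $D=1$ we omit the component index.

**Theorem 4.3.** *Let Assumption 1 hold with $D=1$ and $0\notin\{q^a,q^b\}$. Suppose that one of the following is true:*

(a) *$w(0)\notin\{q^a,q^b\}$.*

(b) *The desired state $\hat u$ extends analytically across $t=0$, and the system starts at rest, i.e., $f$ is independent of time and $Au_0=f+q_0g$ for some $q_0\in\mathbb R$.*

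*Then $\Sigma$ is finite, and (2.2) holds for all partitions.*

*Proof.* By Theorem 4.1 and $w(T)=0$, junction points can accumulate only at $t=0$. This is excluded in case (a). Suppose that it happens in case (b). Then $w(0)$ is a bound, and the positive zeros of $v:=w-w(0)$ accumulate at zero. We put $\delta:=T/2$, $p:=\bar q-w(0)$, and $\beta:=w(0)-q_0$, so that $|p|\le|v|$.

(i) *Representation of $v$.* We have $\bar u(t)=u_0+\int_0^te^{-(t-s)A}g\,(p(s)+\beta)\,ds$. Solving the adjoint equation backward from $\delta$ gives

$$\begin{aligned}\bar z(t)={}&e^{-(\delta-t)A}\bar z(\delta)+\int_t^\delta e^{-(s-t)A}(u_0-\hat u(s))\,ds\\&+\frac12\int_0^\delta A^{-1}\big(e^{-|t-s|A}-e^{-(2\delta-t-s)A}\big)g\,(p(s)+\beta)\,ds.\end{aligned}$$

The first line extends analytically across zero, cf. (3.3), and so does the term containing $e^{-(2\delta-t-s)A}$. Let $(\lambda_j,\varphi_j)$ be orthonormal eigenpairs of $A$ and $c_j:=(g,\varphi_j)^2/(2\alpha)$. Using $\int_0^\delta e^{-|t-s|A}ds=A^{-1}(2-e^{-tA}-e^{-(\delta-t)A})$, we find for small $t\ge0$

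$$v(t)=a(t)+\beta\sum_j\frac{c_j}{\lambda_j^2}e^{-\lambda_jt}-\sum_j\frac{c_j}{\lambda_j}\int_0^\delta e^{-\lambda_j|t-s|}p(s)\,ds, \tag{4.2}$$

where $a$ is analytic near zero. We claim that the middle term is analytic near zero as well. For this we may assume $\beta\ne0$.

(ii) *Expansion of the integrals.* Let $\hat p(\lambda):=\int_0^\delta e^{-\lambda s}p(s)\,ds$. If $|p(s)|\le Cs^{n-1}$ for some $n\ge1$, then $|\hat p(\lambda)|\le C_n\lambda^{-n}$ and, uniformly in $\lambda>0$,

$$\frac1\lambda\bigg|\int_0^\delta e^{-\lambda|t-s|}p(s)\,ds-\hat p(\lambda)\sum_{l=0}^n\frac{(\lambda t)^l}{l!}\bigg|\le C_nt^{n+1}. \tag{4.3}$$

For $\lambda t\le1$, this follows because the integral equals $e^{\lambda t}\hat p(\lambda)-2\int_0^t\sinh(\lambda(t-s))p(s)\,ds$. For $\lambda t>1$, the integral is bounded by $C_nt^{n-1}/\lambda$, and each term satisfies the bound separately.

(iii) *Moments of $g$.* Put $\mu_n:=\sum_jc_j\lambda_j^{n-2}$. We show by induction that $\mu_n<\infty$ and $v(t)=o(t^n)$. This is clear for $n=0$. If it holds for $n-1$, then (4.3) is available. Furthermore, the first series in (4.2) equals its Taylor polynomial of degree $n-1$ plus a remainder $\rho_n(t)=o(t^{n-1})$. By monotone convergence,

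$$\frac{(-1)^nn!}{t^n}\rho_n(t)=\sum_jc_j\lambda_j^{n-2}\int_0^1n(1-x)^{n-1}e^{-\lambda_jtx}\,dx\ \longrightarrow\ \mu_n\in[0,\infty]$$

as $t\downarrow0$. The terms of degree less than $n$ in (4.2) cancel, since $v=o(t^{n-1})$. Hence

$$\lim_{t\downarrow0}\frac{n!\,v(t)}{t^n}=a^{(n)}(0)+(-1)^n\beta\mu_n-\sum_jc_j\lambda_j^{n-1}\hat p(\lambda_j) \tag{4.4}$$

exists in $[-\infty,\infty]$, and the last series converges absolutely. The zeros of $v$ force this limit to be zero, which completes the induction.

(iv) *Conclusion.* Since $p(0)=0$, there is $\lambda_*$ with $|\lambda\hat p(\lambda)|\le|\beta|/2$ for $\lambda>\lambda_*$. The vanishing of (4.4) now gives

$$\tfrac12|\beta|\,\mu_n\le|a^{(n)}(0)|+C\lambda_*^n\le C^{n+1}n!.$$

Thus $\sum_jc_j\lambda_j^{-2}e^{\eta\lambda_j}<\infty$ for some $\eta>0$, and the claim in (i) follows.

We extend $p$ by zero to $[-\delta,0)$ and define $v$ for small $t<0$ by (4.2). Lemma 3.2 applies at $t_0=0$. As the zeros of $v$ accumulate there, $v$ vanishes near zero. Then $\bar q$ is active on an initial interval, which contradicts the accumulation of junction points. ∎

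*Remark 4.4.* Case (b) involves only the data. It includes $f=0$, $u_0=0$, and any time-independent $\hat u\in H$. In the situation of Theorem 4.3, the active set hypothesis can be deleted from the $\mathcal O(k^2+h^2)$ estimate of [10, Theorem 6.2], with the other hypotheses of that theorem retained.

## 5. An example of maximal order

This section shows that Theorem 4.1 is sharp.

**Theorem 5.1.** *Let $D\ge2$, $\Omega=(0,1)^2$, and $\alpha=1$. There exist $T>1$, constant bounds, $g_1,\dots,g_D\in V$, time-independent $f,\hat u\in V$, and $u_0\in V$ with $\Delta u_0\in V$ such that the following holds:*

(i) *The point $t=1$ belongs to the $(D-1)$st derived set of the transversal junction points. In particular, $\Sigma^{(D-1)}\neq\emptyset$.*

(ii) *For uniform partitions, $k^{-1}\sum_{I'\in\mathcal I_k}|I'|\to\infty$ as $k\to0$.*

The idea is that a kink of component $j$ acts on the subsequent components through high eigenmodes which they share. We choose these modes so that the kink creates a sequence of kinks of component $j+1$ converging to it.

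### 5.1. Estimates for a single mode

For $\lambda\ge1$, $\phi\colon\mathbb R\to\mathbb R^D$, and $n=0,\dots,4$, we set

$$d^n_\lambda\phi(t):=\frac1{2\lambda}\int_{\mathbb R}\big(\lambda\operatorname{sgn}(s-t)\big)^ne^{-\lambda|t-s|}\phi(s)\,ds.$$

The function $y=d^0_\lambda\phi$ solves $-y''+\lambda^2y=\phi$. If $\phi$ is $1$-Lipschitz, then $|y'|,|y''|,|y'''|\le2$, and at every zero $t$ of $\phi$ we have

$$d_\lambda^n\phi(t)=y^{(n)}(t)\quad(n\le2),\qquad|d_\lambda^n\phi(t)|\le\lambda^{n-3}\le\lambda\quad(n\le4). \tag{5.1}$$

Thus the $d_\lambda^n\phi$ serve as substitutes for derivatives. For a family $Y=(Y^0,\dots,Y^4)$ of functions, we define the scaled Taylor defect

$$\Delta^n_{\tau,r}Y:=r^n\bigg(Y^n(\tau-r)-\sum_{l=0}^{4-n}\frac{(-r)^l}{l!}Y^{n+l}(\tau)\bigg).$$

We also use the functions

$$E_n(x):=x^n\bigg(e^{-x}-\sum_{l=0}^{4-n}\frac{(-x)^l}{l!}\bigg),\qquad|E_n(x)|\le C\min(x^4,x^5)\ \text{ for }x>0. \tag{5.2}$$

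**Lemma 5.2.** *Let $\lambda\ge1$, $0<r\le1$, and $b\in\mathbb R^D$. Let $\phi$ be Lipschitz continuous with $\phi(\tau)=\phi(\tau-r)=0$ and*

$$|\phi'(\tau+s)-b|\le Ls,\qquad|\phi'(\tau-s)|\le Ls^2\qquad\text{for a.a. }s>0.$$

*Then, with an absolute constant $C$,*

$$\Big|\Delta^n_{\tau,r}d_\lambda\phi-\frac{E_n(\lambda r)}{2\lambda^3}\,b\Big|\le CL\lambda r^5,\qquad n=0,\dots,4.$$

*Proof.* Let $\tau=0$ and $x:=\lambda r$. We split $\phi$ into its restrictions to subintervals of $\mathbb R$.

(i) The restriction to $(0,\infty)$ contributes $\lambda^ne^{\lambda t}\beta$ to $d^n_\lambda\phi(t)$ for $t\le0$, where

$$\beta=\frac1{2\lambda}\int_0^\infty e^{-\lambda s}\phi(s)\,ds=\frac b{2\lambda^3}+\mathcal O(L\lambda^{-4}).$$

Its defect is $E_n(x)\beta$. This is the main term, up to an error $CLx^5\lambda^{-4}=CL\lambda r^5$.

It remains to bound the defect of the restriction $\psi$ to $(-\infty,0)$, which satisfies $|\psi(s)|\le L|s|^3$.

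(ii) Let $x\ge1$. For all $n\le4$ we have $r^n|d_\lambda^n\psi(0)|\le CLx^n\lambda^{-5}\le CLr^5$. From $\psi(-r)=0$ we get $|\psi(s)|\le L|s+r|(r+|s+r|)^2$, and so

$$r^n|d_\lambda^n\psi(-r)|\le CLx^4r^2\lambda^{-3}=CL\lambda r^6.$$

These two estimates cover all terms of the defect.

(iii) Let $x<1$. The restriction to $(-\infty,-r)$ contributes $(-\lambda)^ne^{-\lambda t}\beta'$ for $t\ge-r$, with $|\beta'|\le CL\lambda^{-5}$. Its defect is $E_n(-x)\beta'=\mathcal O(Lr^5)$.

The restriction $\tilde\psi$ to $(-r,0)$ has $L^1$ norm at most $Lr^4$. Therefore $r^n|d_\lambda^n\tilde\psi|\le Lr^5$ for $n\ge1$, and $|d_\lambda^0\tilde\psi(-r)-d_\lambda^0\tilde\psi(0)|\le Lr^5$. ∎

**Lemma 5.3.** *The matrix $M$ with entries $M_{nl}:=E_n(l^2)/(2l^6)$, $0\le n\le4$, $1\le l\le5$, is invertible.*

*Proof.* Suppose that $h=\sum_nc_nE_n$ vanishes at the five points $l^2$. It also has a zero of order at least five at the origin. By Rolle's theorem, $h^{(5)}$ has at least five zeros, counted with multiplicity. But $h^{(5)}=\big(e^{-x}\sum_nc_nx^n\big)^{(5)}$ is $e^{-x}$ times a polynomial of the same degree as $\sum_nc_nx^n$. Hence all $c_n$ vanish. ∎

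### 5.2. Construction of the switching function

**Nodes and scales.** The number $\Lambda:=5^D\pi^2$ is an eigenvalue of $A$ of multiplicity at least $D$, because $5^D$ has at least $D$ ordered representations as a sum of two positive squares. The same then holds for $n^2\Lambda$ with $n\in\mathbb N$.

Consider the tree of finite sequences of positive integers of length at most $D-1$. We enumerate its nodes by $m=0,1,2,\dots$ such that the parent $m^-$ of each $m\ge1$ satisfies $m^-<m$. The *level* $j_m\in\{1,\dots,D\}$ is one plus the length of the sequence. Let $e_1,\dots,e_D$ be the unit vectors of $\mathbb R^D$, and let $\Pi_m$ be the orthogonal projection onto $\operatorname{span}\{e_i\mid i\ge j_m\}$.

We will choose first $0<\varepsilon\le1/(100\Lambda)$ and then, successively, scales $r_m\in\{1/(n^2\Lambda)\mid n\in\mathbb N\}$ for $m\ge1$. We put

$$\sigma_0:=\varepsilon,\quad\tau_0:=1,\qquad\sigma_m:=r_m^4,\quad\tau_m:=\tau_{m^-}-r_m\quad(m\ge1),$$

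and $L_m:=2\sigma_m^{-2}$. We always require

$$r_m\le\sigma_{m-1}^2. \tag{5.3}$$

The points $\tau_m$ are then distinct and lie in $(\frac12,1]$. Component $j_m$ is to leave its lower bound at $\tau_m$ with slope $\sigma_m$.

Let $\mathcal Q$ be the set of $1$-Lipschitz functions $\phi\colon\mathbb R\to\mathbb R^D$ which vanish outside $(-1,3)$ and satisfy, for all $m$ and a.a. $s>0$,

$$\phi(\tau_m)=0,\qquad|\phi'(\tau_m+s)-\sigma_me_{j_m}|\le L_ms,\qquad|\phi'(\tau_m-s)|\le L_ms^2. \tag{5.4}$$

By the choice of $L_m$, the two inequalities hold automatically for $s\ge\sigma_m$.

**Lemma 5.4.** *The set $\mathcal Q$ is nonempty, convex, and compact in the supremum norm.*

*Proof.* Convexity is clear. Compactness follows from the Arzelà–Ascoli theorem, since the inequalities are preserved under weak-$*$ convergence of the derivatives.

Let $h_m$ be the hat function with support $[\tau_m,\tau_m+2\sigma_m]$ and slopes $\pm\sigma_m$. We claim that $\sum_mh_me_{j_m}\in\mathcal Q$. Fix $m$ and let $m'\ne m$.

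- If $m'$ is a descendant of $m$, then $\operatorname{supp}h_{m'}$ lies to the left of $\tau_m$ at distance at least $r_{m'}/2$. Its slope satisfies $\sigma_{m'}\le(r_{m'}/2)^2$.
- If $m'$ is an ancestor of $m$, then $\operatorname{supp}h_{m'}\subset[\tau_m+r_m,\infty)$.
- Otherwise, $\tau_m-\tau_{m'}$ is a signed sum of distinct scales which include $r_m$ and $r_{m'}$. By (5.3), the largest scale dominates, so $|\tau_m-\tau_{m'}|\ge\frac12\max(r_m,r_{m'})$. Hence $\operatorname{supp}h_{m'}$ has distance at least $r_m/4>2\sigma_m$ from $\tau_m$.

Thus the supports are disjoint, and (5.4) holds for $s<\sigma_m$. ∎

**Modes and weights.** Let $\Theta$ be the set of families $\theta=(\theta_{m,l})_{m\ge1,\,1\le l\le5}$ with $\theta_{m,l}\in\Pi_m\mathbb R^D$ and $|\theta_{m,l}|\le1$. For $l=1,\dots,5$ and $m\ge1$, we define distinct eigenvalues of $A$ and matrices by

$$\begin{aligned}\lambda_{0,l}&:=l^2\Lambda,&\Gamma_{0,l}&:=\varepsilon\,\mathrm{Id},\\ \lambda_{m,l}&:=l^2/r_m,&\Gamma_{m,l}&:=r_m^{3/2}\big(\mathrm{Id}+\theta_{m,l}e_{j_m-1}^{\mathsf T}+e_{j_m-1}\theta_{m,l}^{\mathsf T}\big).\end{aligned}$$

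Since $\theta_{m,l}\perp e_{j_m-1}$, these matrices are symmetric and positive semidefinite, with $|\Gamma_{m,l}|\le2r_m^{3/2}$ for $m\ge1$. By (5.3),

$$\sum_{m,l}\lambda_{m,l}|\Gamma_{m,l}|\le C\varepsilon, \tag{5.5}$$

where $C$ depends only on $D$.

Given $\phi\in\mathcal Q$ and $\theta\in\Theta$, we set

$$\omega:=a-\sum_{m,l}\Gamma_{m,l}\,d^0_{\lambda_{m,l}}\phi,\qquad Y^n:=a^{(n)}-\sum_{m,l}\Gamma_{m,l}\,d^n_{\lambda_{m,l}}\phi,\qquad a(t):=\sum_{l=1}^5a_le^{-\lambda_{0,l}t}.$$

The $Y^n$ are evaluated only at the points $\tau_m$. By (5.1) and (5.5), the series converge there, and $Y^n(\tau_m)=\omega^{(n)}(\tau_m)$ for $n\le2$. Our goal is

$$\Pi_mY^n(\tau_m)=\delta_{n1}\,\sigma_me_{j_m}\qquad\text{for }n=0,\dots,4\text{ and all }m\ge0, \tag{5.6}$$

where $\delta_{n1}$ is the Kronecker symbol.

For $m=0$, (5.6) is a Vandermonde system, which we use to define $a_1,\dots,a_5\in\mathbb R^D$. These vectors depend affinely on $\theta$ and satisfy $|a_l|\le C\varepsilon$. Together with (5.5) and $\omega(\tau_0)=0$, this allows us to fix $\varepsilon$, independently of the scales, such that

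$$|\omega|,\ |\omega'|,\ |\omega''|,\ |\omega'''|\le\tfrac12\quad\text{on }(-1,3). \tag{5.7}$$

**Lemma 5.5.** *The scales can be chosen such that, for every $\phi\in\mathcal Q$, exactly one $\theta\in\Theta$ satisfies (5.6). The resulting map $\phi\mapsto\omega$ is continuous from $\mathcal Q$ to $C([-1,3],\mathbb R^D)$.*

*Proof.* If (5.6) holds for $m^-$, then $\Pi_mY^n(\tau_{m^-})=0$ for all $n$. By induction on $m$, (5.6) is therefore equivalent to

$$\Pi_m\Delta^n_{\tau_{m^-},r_m}Y=\delta_{n1}\,r_m^5e_{j_m}\qquad\text{for }n=0,\dots,4\text{ and }m\ge1. \tag{5.8}$$

Fix $m\ge1$ and write $r=r_m$. Lemma 5.2, estimate (5.5), and Taylor's formula for $a$ give

$$\Delta^n_{\tau_{m^-},r}Y=-\sigma_{m^-}\sum_{m',l}\frac{E_n(\lambda_{m',l}r)}{2\lambda_{m',l}^3}\,\Gamma_{m',l}\,e_{j_m-1}+\mathcal O(L_{m^-}r^5).$$

By (5.2), the terms with $m'<m$ sum to at most $Cr^5\sum_{m'<m,\,l}\lambda_{m',l}^2|\Gamma_{m',l}|$. The terms with $m'>m$ sum to at most $Cr^4\sum_{m'>m}r_{m'}^{1/2}\le Cr^5$. For $m'=m$, we have $\Pi_m\Gamma_{m,l}e_{j_m-1}=r^{3/2}\theta_{m,l}$. Hence (5.8) takes the form

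$$\sigma_{m^-}\,r_m^{9/2}\sum_{l=1}^5M_{nl}\theta_{m,l}=\rho_{m,n}(\phi,\theta),\qquad|\rho_{m,n}|\le\kappa_mr_m^5\ \text{ on }\mathcal Q\times\Theta.$$

Here $\rho_{m,n}$ is affine in $\theta$, and $\kappa_m$ depends only on $D$, $\varepsilon$, and $r_1,\dots,r_{m-1}$.

Using Lemma 5.3, we choose $r_m$ so small that (5.3) holds and

$$\|M^{-1}\|_\infty\,\kappa_m\,\sigma_{m^-}^{-1}\,r_m^{1/2}\le\tfrac12.$$

Then (5.8) reads $\theta=\Psi(\theta)$ with an affine map $\Psi\colon\Theta\to\frac12\Theta$. The set $\Theta$ is the unit ball of a Banach space with the supremum norm, and the linear part $\frac12(\Psi(\theta)-\Psi(-\theta))$ has norm at most $\frac12$. The contraction principle yields a unique solution $\theta(\phi)$.

In the product topology, $\Theta$ is compact. By (5.1) and the bounds on $\Gamma_{m,l}$, the series defining $Y^n(\tau_m)$ and $\omega$ converge uniformly on $\mathcal Q\times\Theta$, so these quantities are continuous there. Thus $\phi\mapsto\theta(\phi)$ has a closed graph and is continuous. The same follows for $\phi\mapsto\omega$. ∎

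We write $\omega_+$ for the componentwise positive part of $\omega$.

**Lemma 5.6.** *There are $\phi\in\mathcal Q$ and $\theta\in\Theta$ such that (5.6) holds and $\phi=\omega_+$ on $[0,2]$.*

*Proof.* Let $\chi\colon\mathbb R\to[0,1]$ be $1$-Lipschitz, equal to one on $[0,2]$, and zero outside $(-1,3)$. By Lemmas 5.4 and 5.5 and Schauder's theorem, it suffices to show that $\phi\mapsto\chi\omega_+$ maps $\mathcal Q$ into itself. The Lipschitz bound follows from (5.7). It remains to verify (5.4) on $U_m:=[\tau_m-\sigma_m,\tau_m+\sigma_m]$, where $\chi=1$.

By (5.6) and (5.7), the component $\omega_{j_m}$ has the sign of $t-\tau_m$ on $U_m$.

For $i<j_m$, let $\nu$ be the ancestor of $m$ of level $i$. Then

$$\sigma_m<r_m\le\tau_\nu-\tau_m\le2r_{\nu+1}\le\sigma_\nu/2.$$

So $U_m$ is contained in $U_\nu$ and lies to the left of $\tau_\nu$. This gives $\omega_i<0$ on $U_m$.

For $i>j_m$, the functions $\omega_i,\omega_i',\omega_i''$ vanish at $\tau_m$ by (5.6).

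Consequently, $\omega_+(\tau_m)=0$, and for a.a. $0<s<\sigma_m$ we obtain from (5.7)

$$|(\omega_+)'(\tau_m+s)-\sigma_me_{j_m}|\le|\omega'(\tau_m+s)-\omega'(\tau_m)|\le s,\qquad|(\omega_+)'(\tau_m-s)|\le s^2.$$

Since $L_m\ge1$, this proves (5.4). ∎

### 5.3. Realization as an optimal control problem

*Proof of Theorem 5.1.* Take $\phi$ and $\theta$ from Lemma 5.6, and choose $T\in(1,2]$ such that all quotients $\tau_m/T$ are irrational. With linear isometries $\iota_{m,l}\colon\mathbb R^D\to\ker(A-\lambda_{m,l})$, we define

$$G:=\sum_{m,l}\iota_{m,l}\Gamma_{m,l}^{1/2},\qquad g_i:=Ge_i.$$

By (5.5), we have $g_i\in V$. Next, we set

$$y(t):=\frac12\int_{\mathbb R}A^{-1}e^{-|t-s|A}G\phi(s)\,ds-\varepsilon^{-1/2}\sum_{l=1}^5e^{-\lambda_{0,l}t}\iota_{0,l}a_l.$$

Orthogonality of the eigenspaces gives $-G^*y=\omega$. The function

$$u:=-y'+Ay=\int_{-\infty}^te^{-(t-s)A}G\phi(s)\,ds-2\varepsilon^{-1/2}\sum_{l=1}^5\lambda_{0,l}e^{-\lambda_{0,l}t}\iota_{0,l}a_l$$

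solves $u'+Au=G\phi$. We choose the data

$$q^a:=-\omega(T),\qquad q^b_i:=q_i^a+1,\qquad f:=-Gq^a,\qquad\hat u:=Ay(T),\qquad u_0:=u(0).$$

Then $f,\hat u,u_0\in V$. Up to a finite sum of eigenfunctions, $Au_0$ equals $G\phi(0)-\int_{-\infty}^0e^{sA}G\phi'(s)\,ds$, so $Au_0\in V$ as well.

Put $q:=q^a+\phi$ and $z:=y-y(T)$. On $I$ we have

$$u'+Au=f+Gq,\qquad-z'+Az=u-\hat u,\qquad z(T)=0,\qquad-G^*z=q^a+\omega.$$

Since $|\omega|\le\frac12$, we obtain $P(-G^*z)=q^a+\omega_+=q$. By Proposition 2.1, $q=\bar q$ and $w=q^a+\omega$.

(i) By (5.6), every $\tau_m$ is a transversal junction point of component $j_m$. If $j_m<D$, then $\tau_m$ is the limit of the points belonging to its infinitely many children. By downward induction on the level, $\tau_m$ lies in the $(D-j_m)$th derived set of the transversal junction points. For $m=0$, this is the first assertion.

(ii) No $\tau_m$ is a node of a uniform partition. Hence each $\tau_m$ lies in the interior of an interval, and this interval belongs to $\mathcal I_k$. Any fixed finite number of these points lie in different intervals once $k$ is small. Therefore $k^{-1}\sum_{I'\in\mathcal I_k}|I'|=\#\mathcal I_k\to\infty$. ∎

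*Remark 5.7.* Theorem 5.1 shows that (2.2) does not follow from the regularity hypotheses of [10], even for autonomous problems. It does not assert a loss of convergence order. The functions $g_i$ are specially constructed and have only finite smoothness. We do not decide whether the maximal order can also be attained with $g_i\in C_c^\infty(\Omega)$.
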